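# Selecting the Best Optimized System in Fewer Stages than It Takes to Optimize One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence, fixed-tolerance selection of the best optimized system when all gradient and function evaluations must be submitted in $T$ parallel batches, or stages. For $K$ strongly convex quadratic systems in dimension $d$ and a fixed noise level, we determine the trade-off between stages and evaluations. The optimal number of evaluations has order $Kd^{1-1/j}$, up to a factor $\log(K/\alpha)$, where $1-\alpha$ is the confidence level. The integer $j$ is an explicit function of $T$ and the tolerance, and we locate its jumps exactly. As the tolerance shrinks, a budget independent of $d$ permits selection in half the stages needed to optimize a single system, and a budget of order $\sqrt d$ permits it in a third. The lower bound covers all randomized $T$-stage procedures, even with noiseless evaluations.

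## 1 INTRODUCTION

Wang, Kim and Zhou [1] consider the bi-level problem

$$
\min_{k\in\{1,\dots,K\}} h(k,x_k^*)\qquad\text{s.t.}\qquad x_k^*=\arg\min_{x\in\mathcal X}f(k,x). \tag{1}
$$

Using stochastic gradients of $f$ and noisy values of $h$, a procedure must return a system within tolerance $\epsilon$ of the best, with probability at least $1-\alpha$. Their procedure alternates between optimizing and pruning systems, and their experiments examine how its cost varies with the number of stages.

Each stage in [1] contains a sequential run of gradient steps. When simulations run in parallel, or a dosage trial enrolls patients in cohorts, elapsed time is instead governed by the number of batches. We therefore count every batch as a stage. Since (1) asks only for an index, a natural question arises: *can the best optimized system be selected in fewer stages than it takes to optimize one system, and at what cost in evaluations?*

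We answer this for quadratic systems, the multivariate form of the drug selection example in [1]. Let $\kappa$ bound the condition number and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Our contributions are the following.

1. For each $j\ge1$, we give a $T$-stage procedure that attains every tolerance above an explicit threshold $\epsilon_{T,j}$, of order $q^{2(j+1)T}$. It uses $O(d^{1-1/j}\log(K/\alpha))$ evaluations per system.
2. We prove that every tolerance below $\epsilon_{T,j}$ requires $\Omega(d^{1-1/(j+1)})$ evaluations per system. Thus both the exponents and the thresholds are exact.
3. We deduce the exact number of stages needed under any budget $O(d^\theta)$ with $0\le\theta<1$. We also show that no $o(d)$ budget brings the optimization error below order $q^{2T}$.

### Literature Review

#### Ranking and selection

Si, Tang and Zheng [2] study selection among optimized systems under a fixed budget. Like [1], they allow sequential optimization within each phase. Agarwal et al. [3] determine the cost of limited adaptivity for systems without a decision variable.

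#### Parallel optimization and matrix-vector complexity

Lower bounds for parallel convex optimization [4] concern finding a good decision and use non-quadratic functions. For quadratics, Lanczos quadrature [5] extracts two spectral moments per sequential matrix-vector product, which gives error of order $q^{2T}$.

Chewi et al. [6] reduce adaptive products with a randomly rotated matrix to block Krylov data. Dereziński, Epperly and Meyer [7] refine that method to obtain lower bounds for linear systems that are tight up to constants. These bounds count products without regard to batching. Our Lemma 3 follows the rotation idea of [6], but uses a layered instance, preserves the number of stages, and permits batches of any size $o(d)$. Kacham and Woodruff [8] bound the number of rounds for a different task, low-rank recovery.

#### Estimation with sublinear data

The closest precedent for our upper bound is Kong and Valiant [9]. They estimate optimal regression error by combining polynomial approximation with unbiased moment estimators. For independent samples, they obtain upper and lower bounds of the form $d^{1-\Theta(1/\log(1/\epsilon))}$. Related products of random sketches are used to estimate Schatten norms [10].

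We borrow these ideas, the moment-matching method of [11], and the Markov structure of partially observed Wishart matrices [12]. To our knowledge, the trade-off with the number of stages is new.

## 2 Problem Statement

Let $K\ge2$, let $0<\alpha\le1/4$, and let $\mathcal X$ be the unit ball of $\mathbb R^d$. The constants $0<\mu<\nu$, $0<\beta\le\mu$ and $L>0$ are known, and $\kappa=\nu/\mu$. Unmarked norms are Euclidean or operator norms.

**Assumption 1.** For each $k$, we have $\nabla f(k,x)=A_kx-b_k$. The symmetric matrix $A_k$ and the vector $b_k$ are unknown, with $\mu I\preceq A_k\preceq\nu I$ and $\|b_k\|\le\beta$. The value $h(k,0)$ is unknown. One of two scenarios applies to all systems.

1. *Same objective:* $h=f$.
2. *Different objectives:* $h(k,x)=h(k,0)+c_k^\top x$, with a known cost vector satisfying $\|c_k\|\le L$.

In both scenarios,

$$
h_k^*:=h(k,x_k^*)=h(k,0)+u_k^\top A_k^{-1}b_k,\qquad \|u_k\|\|b_k\|\le\Lambda,
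$$

where

$$
(u_k,\Lambda,s)=
\begin{cases}
(-b_k/2,\ \beta^2/2,\ 2)&\text{for the same objective},\\
(c_k,\ L\beta,\ 1)&\text{for different objectives}.
\end{cases}
$$

The integer $s$ counts how many of the vectors $u_k,b_k$ are initially unknown.

**Assumption 2.** An evaluation at $x\in\mathcal X$ returns either an unbiased estimate $G(k,x)$ of $\nabla f(k,x)$ or an unbiased estimate $H(k,x)$ of $h(k,x)$. Each evaluation uses independent randomness, and

$$
\operatorname{Cov}G(k,x)\preceq(\sigma^2/d)I,\qquad \operatorname{Var}H(k,x)\le\sigma^2.
$$

For isotropic gradient noise, this says that the total variance is at most $\sigma^2$.

A **$T$-stage procedure** submits $T$ batches of evaluations. Each batch may depend on the earlier results and on internal randomness. The procedure is **valid** if, on every instance, its output $\bar k$ satisfies

$$
\mathbb P\big(h_{\bar k}^*\le\min_kh_k^*+\epsilon\big)\ge1-\alpha.
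$$

Let $N_T$ be the infimum, over valid $T$-stage procedures, of the worst-case expected number of evaluations.

Put $\chi=(\nu+\mu)/2$ and $\delta=(\nu-\mu)/2$. We use Chebyshev's formula (see [13]): for $m\ge0$,

$$
E_m:=\min_{\deg\pi\le m}\ \max_{|z|\le1}\left|\frac1{\chi+\delta z}-\pi(z)\right|
=\frac12\left(\frac1\mu-\frac1\nu\right)q^m. \tag{2}
$$

The error of the best polynomial equals $\pm E_m$, with alternating signs, at $m+2$ points. Define the thresholds

$$
\epsilon_{T,j}:=2\Lambda E_{2T(j+1)-s}
=\Lambda\left(\frac1\mu-\frac1\nu\right)q^{2T(j+1)-s},\qquad j\ge0. \tag{3}
$$

Throughout, $C,C_1,C_2$ and $\eta$ are positive constants depending only on $\mu,\nu,\beta,L,\epsilon,T,j$. The value of $C$ may change between occurrences. We omit $k$ when discussing one system.

## 3 Multi-stage Procedure

### 3.1 A Direct Approach

Let $B=(A-\chi I)/\delta$, so that $\|B\|\le1$. By (2), the moments $u^\top B^eb$ for $e\le m$ determine $u^\top A^{-1}b$ to within $\Lambda E_m$.

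Suppose for the moment that evaluations are exact. The first stage reveals $b$, and each later stage multiplies by $B$ once. After $T$ stages we know $B^ab$ for $a\le T-1$ and $B^au$ for $a\le T+1-s$. Their inner products give the moments up to degree $2T-s$, and hence tolerance $\epsilon_{T,0}$.

### 3.2 Reaching Higher Moments with Random Starting Points

During the same stages we can compute $g,Bg,\dots,B^Tg$ for a vector $g$ of independent random signs. Since

$$
\mathbb E\big[(B^Tg)(B^Tg)^\top\big]=B^{2T},
$$

inserting an average of these outer products between the two end vectors raises the degree by $2T$. It requires no further stage. The first insertion has a cost independent of $d$, because only one bilinear form of the average is used.

To handle noise, define a **chain** $y_0,y_1,\dots$ by

$$
y_{a+1}=\frac{\|y_a\|}{2\delta}\left[G\!\left(\frac{y_a}{\|y_a\|}\right)-G\!\left(-\frac{y_a}{\|y_a\|}\right)\right]-\frac\chi\delta y_a, \tag{4}
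$$

with $y_{a+1}=0$ if $y_a=0$. One step takes one stage and has conditional mean $By_a$. All chains below run in parallel and use separate evaluations.

**Algorithm 1: Estimating the performance of one system**

**Input:** integers $T,j,p\ge1$. Set $m=2T(j+1)-s$, and let $\pi(z)=\sum_{e=0}^m\pi_ez^e$ attain (2).

1. Start $p$ chains from independent copies of $-G(0)$, obtained in stage 1. Advance them in stages $2,\dots,T$. Let $\hat b_a$ be the average of their $a$-th elements.
2. For the same objective, repeat step 1 independently and multiply the averages by $-1/2$. For different objectives, average $p$ chains started at $c$ and advanced in stages $1,\dots,T$. Call the results $\hat u_a$.
3. For each $i=1,\dots,j$, draw $p$ independent sign vectors. From each, run two chains $y,y'$ for $T$ steps. For $0\le a\le2T$, let $M_{i,a}$ be the average of the $p$ matrices $y_{\lfloor a/2\rfloor}(y'_{\lceil a/2\rceil})^\top$.
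4. Write each $e\le m$ as a sum of nonnegative integers $a_0+\dots+a_{j+1}$, with $a_0\le T-1$, with $a_1,\dots,a_j\le2T$, and with $a_{j+1}\le T+1-s$. Set
$$
\hat w_e=\hat u_{a_{j+1}}^\top M_{j,a_j}\cdots M_{1,a_1}\hat b_{a_0}.
$$
5. Let $\bar H$ average $p$ evaluations $H(0)$ made in stage 1.

**Output:** $\hat h=\bar H+\sum_{e=0}^m\pi_e\hat w_e$.

## 4 Statistical Validity and Sample Complexity

The next lemma shows that $j$ insertions contribute only $j-1$ factors of $d/p$ to the variance. Proofs are in the appendices.

**Lemma 1.** Suppose Assumptions 1 and 2 hold with $\sigma\le1$. Then

$$
|\mathbb E\hat h-h^*|\le\frac{\epsilon_{T,j}}2,\qquad
\operatorname{Var}\hat h\le\frac Cp\left(1+\frac dp\right)^{j-1}.
$$

To select a system, we run independent copies of Algorithm 1 in parallel, take the median for each system, and return the system with the smallest median.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. If $j\ge1$ and $\epsilon>\epsilon_{T,j}$, then

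$$
N_T\le C(1+\sigma^2)\,Kd^{1-1/j}\log(K/\alpha).
$$

## 5 Lower Bound

**Theorem 2.** In both scenarios, $N_T\ge K/8$. If $j\ge2$ and $\epsilon<\epsilon_{T,j-1}$, then

$$
N_T\ge C^{-1}Kd^{1-1/j}.
$$

Both bounds hold even when $\sigma=0$.

We construct two types of system whose performances differ by more than $\epsilon$. We then show that smaller batches cannot distinguish them. In this section, $m=2Tj-s$, so that $\epsilon<2\Lambda E_m$.

### 5.1 Two Types of System

Let $J$ be the $R\times R$ tridiagonal matrix with diagonal entries $\chi$ and adjacent entries $\delta/2$. Its spectrum lies in $[\mu,\nu]$.

**Lemma 2.** There exist an integer $R$ and positive definite $R\times R$ matrices $\Gamma_0,\Gamma_1$ of unit trace, none depending on $d$, such that

$$
(\Gamma_0)_{ll'}=(\Gamma_1)_{ll'}\quad\text{for }|l-l'|\le m,\qquad
\Lambda\operatorname{tr}\big(J^{-1}(\Gamma_1-\Gamma_0)\big)>\epsilon.
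$$

Divide the coordinates into $R$ **layers** of dimension $n=\lfloor d/R\rfloor$. On leftover coordinates put $A=\chi I$ and $b=c=0$; these play no further role. Draw independent Haar orthogonal $n\times n$ matrices $O_1,\dots,O_R$. Set $h(0)=0$ and define the blocks

$$
A_{ll'}=J_{ll'}O_lO_{l'}^\top,\qquad b_l=O_l\tilde b_l,\qquad c_l=O_l\tilde c_l. \tag{5}
$$

We call the vectors $\tilde b_l,\tilde c_l\in\mathbb R^n$ **signals**. The $\tilde c_l$ are present only for different objectives, so the number of signals is $r=R$ or $r=2R$.

For type $\iota\in\{0,1\}$, the signals are the columns of $U\Omega_\iota^{1/2}$, where $U$ consists of the first $r$ coordinate vectors of $\mathbb R^n$. For the same objective, take $\Omega_\iota=\beta^2\Gamma_\iota$. For different objectives, list the $\tilde b_l$ first and take

$$
\Omega_\iota=\frac12
\begin{pmatrix}
\beta^2(\Gamma_0+\Gamma_1)&(-1)^\iota L\beta(\Gamma_1-\Gamma_0)\\
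(-1)^\iota L\beta(\Gamma_1-\Gamma_0)&L^2(\Gamma_0+\Gamma_1)
\end{pmatrix}.
$$

This matrix is congruent to $\operatorname{diag}(\Gamma_0,\Gamma_1)$ and is therefore positive definite.

The matrix $A$ is orthogonally similar to $J\otimes I_n$. Also $\|b\|=\beta$ and, where present, $\|c\|=L$. Hence Assumption 1 holds. The performance of type $\iota$ in the two scenarios is, respectively,

$$
-\Lambda\operatorname{tr}(J^{-1}\Gamma_\iota)
\qquad\text{and}\qquad
\tfrac12(-1)^\iota\Lambda\operatorname{tr}\big(J^{-1}(\Gamma_1-\Gamma_0)\big).
$$

In either case, type 1 is better than type 0 by more than $\epsilon$.

### 5.2 What a $T$-stage Procedure Can Observe

A gradient evaluation carries a vector only to the adjacent layers. To express the consequence, let $V_1,\dots,V_R$ be independent $n\times Tp$ matrices with independent $\mathcal N(0,1/n)$ entries. We call their columns **probes**.

Assign **position** $l$ to $\tilde b_l$, to $\tilde c_l$, and to the columns of $V_l$. Assign **radius** $T-1$ to each $\tilde b_l$ and radius $T$ to all the other vectors. Let $\mathcal D$ list the inner products of all pairs whose positions differ by at most the sum of their radii, including each vector paired with itself.

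**Lemma 3.** Suppose $R(T+1)p+2R\le n$. Consider a $T$-stage procedure making at most $p$ exact evaluations of (5) per stage. Its transcript, including the cost vector if present, can be generated from $\mathcal D$ and independent randomness by a rule that does not depend on the type.

**Lemma 4.** There is $\eta>0$ such that, for $p=\lfloor\eta d^{1-1/j}\rfloor$ and all sufficiently large $d$, the laws of $\mathcal D$ under the two types have total variation distance at most $1/10$.

Lemma 4 is the source of the exponent. Given the listed inner products between probes, the inner products between probes and signals are nearly Gaussian. Their correlations lose a factor of order $\sqrt{p/d}$ every $2T$ layers, and the types differ only in correlations that have lost at least $j-1$ such factors.

## 6 The Optimal Number of Stages

**Corollary 1.** Suppose $\epsilon$ is not one of the numbers $2\Lambda E_0,2\Lambda E_1,\dots$. Let $m_\epsilon$ be the least $m\ge0$ with $2\Lambda E_m<\epsilon$, and put

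$$
j=\max\left\{1,\left\lceil\frac{m_\epsilon+s}{2T}\right\rceil-1\right\}.
$$

Then

$$
C^{-1}Kd^{1-1/j}\le N_T\le C(1+\sigma^2)Kd^{1-1/j}\log(K/\alpha).
$$

Consequently, for $0\le\theta<1$ and with all parameters except $d$ fixed, the least $T$ for which $N_T=O(d^\theta)$ is

$$
T^*(\theta)=\left\lceil\frac{m_\epsilon+s}{2+2\lfloor1/(1-\theta)\rfloor}\right\rceil. \tag{6}
$$

*Proof.* We have $2T(j+1)-s\ge m_\epsilon$. If $j\ge2$, we also have $2Tj-s<m_\epsilon$. Theorems 1 and 2 give the bounds. Formula (6) follows because $1-1/j\le\theta$ exactly when $j\le\lfloor1/(1-\theta)\rfloor$. ∎

For example, take the same objective with $\kappa=100$ and $\epsilon=10^{-4}\beta^2/(2\mu)$. Then $m_\epsilon=46$, and the direct approach needs 24 stages. Corollary 1 gives the following orders in $d$.

| $T$ | 1 | 2 | 3 | 4 | 5 | 6–7 | 8–11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|
| $N_T$ | $d^{22/23}$ | $d^{10/11}$ | $d^{6/7}$ | $d^{4/5}$ | $d^{3/4}$ | $d^{2/3}$ | $d^{1/2}$ | $1$ |

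Optimization does not benefit from large batches in the same way.

**Theorem 3.** Fix $T$ and let $d\to\infty$. Suppose a $T$-stage procedure always makes $o(d)$ evaluations of one system and returns a decision $\hat x$. Then there are noiseless instances satisfying Assumption 1 on which

$$
\mathbb P\left(f(\hat x)-f(x^*)>\frac{\mu\beta^2}{2\nu^2}q^{2T}\right)\longrightarrow1.
$$

Thus, under a sublinear budget, optimizing to tolerance $\epsilon$ takes at least $\log(1/\epsilon)/(2\log(1/q))-O(1)$ stages. By (6), as $\epsilon\to0$, selection needs half as many with a dimension-free budget and a third as many with a budget of order $\sqrt d$.

## 7 Conclusion

For quadratic systems, the best optimized system can be selected well before any method can guarantee a near-optimal decision. Formula (6) gives the exact number of stages, and the lower bound shows that each further saving has an unavoidable cost in the dimension.

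The bounds match for a fixed noise level. We have not determined the optimal dependence on $\sigma$ or $\log(K/\alpha)$, or the cost when $\epsilon$ equals a threshold. The constants are not optimized and can grow exponentially with the polynomial degree.

## References

[1] Y. Wang, S.-H. Kim and E. Zhou. Fixed confidence and fixed tolerance bi-level optimization for selecting the best optimized system. arXiv:2501.10268, 2025.

[2] N. Si, Y. Tang and Z. Zheng. Selecting the best optimizing system. arXiv:2201.03065.

[3] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

[4] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

[5] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

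[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

[7] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[9] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[10] Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.

[12] A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* 21, 1993.

[13] J. Kraus, P. Vassilevski and L. Zikatanov. Polynomial of best uniform approximation to $1/x$ and smoothing in two-level methods. *Computational Methods in Applied Mathematics* 12, 2012.

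[14] T. Jiang and Y. Ma. Distances between random orthogonal matrices and independent normals. *Transactions of the AMS* 372, 2019.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Lemma 1

Put $\lambda=1+1/(2\delta^2)$. Given the past, step (4) has mean $By_a$ and covariance at most $(\lambda-1)\|y_a\|^2I/d$. In particular, $\mathbb E\|y_{a+1}\|^2\le\lambda\mathbb E\|y_a\|^2$. Hence $\hat b_a$ and $\hat u_a$ have means $B^ab$ and $B^au$, and their covariance matrices have trace at most $C/p$.

Now start a chain at a sign vector $g$, so that $\|g\|^2=d$. We claim that

$$
\mathbb E[y_ay_a^\top\mid g]\preceq B^agg^\top B^a+(\lambda^a-1)I. \tag{7}
$$

This holds for $a=0$. If it holds for $a$, taking traces gives $\mathbb E[\|y_a\|^2\mid g]\le\lambda^ad$. The next step therefore adds at most $(\lambda-1)\lambda^aI$, which proves (7) for $a+1$.

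The two chains from $g$ are conditionally independent, so $\mathbb EM_{i,a}=B^a$. For $a,a'\le T$ and fixed vectors $v,w$, combine (7), the Cauchy–Schwarz inequality and the bound $\mathbb E(v^\top g)^4\le3\|v\|^4$ to obtain

$$
\mathbb E\big[(w^\top y_a)^2(v^\top y'_{a'})^2\big]\le3\lambda^{2T}\|w\|^2\|v\|^2.
$$

Consequently,

$$
\operatorname{Cov}(M_{i,a}v)\preceq\frac{3\lambda^{2T}}p\|v\|^2I. \tag{8}
$$

Fix $e$ and define $v_0=\hat b_{a_0}$ and $v_i=M_{i,a_i}v_{i-1}$. The factors are independent, so (8) gives

$$
\mathbb E\|v_i\|^2\le\left(1+\frac{Cd}p\right)\mathbb E\|v_{i-1}\|^2,\qquad
\|\operatorname{Cov}v_i\|\le\|\operatorname{Cov}v_{i-1}\|+\frac Cp\mathbb E\|v_{i-1}\|^2.
$$

It follows that $\|\operatorname{Cov}v_j\|\le Cp^{-1}(1+d/p)^{j-1}$.

The vector $\hat u=\hat u_{a_{j+1}}$ is independent of $v_j$. Therefore $\mathbb E\hat w_e=u^\top B^eb$, and

$$
\operatorname{Var}\hat w_e
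=\mathbb E\big[\hat u^\top\operatorname{Cov}(v_j)\hat u\big]+\operatorname{Var}\big(\hat u^\top\mathbb Ev_j\big)
\le\frac Cp\left(1+\frac dp\right)^{j-1}.
$$

The coefficients $\pi_e$ do not depend on $d$, and $\operatorname{Var}\bar H\le1/p$. The triangle inequality for standard deviations now gives the variance bound. Finally, $\mathbb E\hat h=h(0)+u^\top\pi(B)b$, so (2) gives the bias bound. ∎

## B Proof of Theorem 1

Replace each evaluation by the average of $\max\{1,\lceil\sigma^2\rceil\}$ copies in the same stage. This reduces the problem to $\sigma\le1$.

Take $p=\lceil C_1d^{1-1/j}\rceil$ with $C_1\ge1$. Then $1+d/p\le2d^{1/j}$, and Lemma 1 gives $\operatorname{Var}\hat h\le C/C_1$. Choose $C_1$ so that this is at most $(\epsilon-\epsilon_{T,j})^2/16$. Chebyshev's inequality yields

$$
\mathbb P\big(|\hat h-h^*|\le\epsilon/2\big)\ge3/4.
$$

By Hoeffding's inequality, the median of $\lceil8\log(K/\alpha)\rceil$ independent copies has error above $\epsilon/2$ with probability at most $\alpha/K$. With probability at least $1-\alpha$, all $K$ medians are accurate to $\epsilon/2$, and the smallest belongs to an $\epsilon$-optimal system. Each copy uses at most $(4T(j+1)+1)p$ averaged evaluations. ∎

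## C Proof of Lemma 2

Let $z_0<\dots<z_{m+1}$ be alternation points for (2). The divided-difference weights

$$
\omega_i\propto\prod_{i'\ne i}(z_i-z_{i'})^{-1}
$$

alternate in sign and annihilate polynomials of degree at most $m$. Scale them so that $\sum_i|\omega_i|=2$ and their signs agree with the approximation error. Their positive and negative parts are then probability measures $\rho_1$ and $\rho_0$. These have equal moments through degree $m$, and

$$
\int\frac{d(\rho_1-\rho_0)(z)}{\chi+\delta z}=2E_m.
$$

For $z=\cos\phi$ with $\phi\in[0,\pi]$, let $v(z)=(e^{\mathrm il\phi})_{l=1}^R$. Define

$$
\Gamma_\iota=\frac1R\operatorname{Re}\int v(z)v(z)^*\,d\rho_\iota(z).
$$

These matrices are positive semidefinite and have unit trace. Since $\cos((l-l')\phi)$ is a polynomial in $z$ of degree $|l-l'|$, their entries agree for $|l-l'|\le m$.

The vector $Jv(z)-(\chi+\delta z)v(z)$ is supported on the two end coordinates and has norm at most $\delta$. Hence

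$$
\left|\frac1Rv(z)^*J^{-1}v(z)-\frac1{\chi+\delta z}\right|\le\frac{\delta}{\mu^2\sqrt R}.
$$

Thus $\Lambda\operatorname{tr}(J^{-1}(\Gamma_1-\Gamma_0))\to2\Lambda E_m>\epsilon$ as $R\to\infty$. Fix a sufficiently large $R$. Finally, mix each matrix with $I/R$, using the same small weight. This makes both positive definite and preserves the other properties. ∎

## D Proof of Lemma 3

We construct the probes while the procedure runs, and we give the procedure some additional information.

Say that a signal or probe $v$ is **exposed in layer $l$** once its image $O_lv$ has been revealed. Let $Y_l$ have the vectors currently exposed in layer $l$ as its columns, and put $X_l=O_lY_l$. The **record** consists of the procedure's random seed and all revealed images. We maintain the following property.

> **(H)** Given the record and all probes constructed so far, the matrices $O_l$ are independent, and each is uniform on $\{O\text{ orthogonal}:OY_l=X_l\}$.

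Property (H) holds before anything is exposed.

Suppose we expose some existing vectors $Y'$ in layer $l$. Under the conditioning in (H), this reveals a function of $O_l$ alone, and (H) is preserved. The law of $O_lY'$ depends only on $X_l$ and the Gram matrix of $[Y_l,Y']$. Indeed, two configurations with the same Gram matrix differ by an orthogonal map, and Haar measure is invariant under that map.

For different objectives, begin by exposing each $\tilde c_l$ in layer $l$. This reveals $c$. Each stage then has two steps.

**Step 1: represent the queries by new probes.** In each layer, use the record to choose an $n\times p$ matrix $\Phi_l$ with orthonormal columns, orthogonal to $X_l$. Choose it so that the $l$-th blocks of all current queries lie in the span of $[X_l,\Phi_l]$. The dimension assumption makes this possible.

Let $P_l$ project onto the span of $X_l$. Draw a fresh $n\times p$ matrix $\Xi_l$ with independent $\mathcal N(0,1/n)$ entries, and set

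$$
X_l'=P_l\Xi_l+\Phi_l\big(\Xi_l^\top(I-P_l)\Xi_l\big)^{1/2},\qquad V_l'=O_l^\top X_l'.
$$

The columns of $V_l'$ are the next $p$ probes at position $l$. Expose them in layer $l$ by adding $X_l'$ to the record. The square root is almost surely invertible, so the query blocks now lie in the span of the revealed images.

Condition on the earlier record and probes. By (H), $O_l^\top\Phi_l$ is a uniform orthonormal frame orthogonal to $Y_l$. The square root is that of an independent Wishart matrix. By the polar decomposition of a Gaussian matrix, their product is Gaussian on the orthogonal complement of $Y_l$. The term $O_l^\top P_l\Xi_l$ is an independent Gaussian on the span of $Y_l$.

Hence the $V_l'$ have independent $\mathcal N(0,1/n)$ entries and are independent of the earlier record and probes. Conditioning on $X_l'$ and $V_l'$ adds only the constraint $O_lV_l'=X_l'$, so (H) is preserved.

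Moreover, $X_l'$ is determined by the earlier record and the Gram matrix of $[Y_l,V_l']$. The identity $X_l^\top X_l'=Y_l^\top V_l'$ determines $P_lX_l'$, and the matrix under the square root equals

$$
(V_l')^\top V_l'-(P_lX_l')^\top P_lX_l'.
$$

**Step 2: answer the queries.** Simultaneously for all $l$, expose every vector already exposed in layer $l$ in the adjacent layers. After doing so in stage 1, also expose each $\tilde b_l$ in layer $l$, which reveals $b$.

After Step 1, each query block has the form $x_l=X_lw$ for a known $w$. The vectors

$$
O_{l\pm1}O_l^\top x_l=O_{l\pm1}Y_lw
$$

are now known. By (5), the record therefore determines $Ax-b$. It also determines $h(x)$, which equals $\frac12x^\top Ax-b^\top x$ or $c^\top x$.

After $T$ stages, each vector has been exposed only in layers within its radius of its position. Every inner product used above therefore belongs to $\mathcal D$. Since each new group of probes is independent of the past, we may equivalently draw all probes first and then generate the record by the rules above. Those rules use only $\mathcal D$ and do not involve the type. ∎

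## E Proof of Lemma 4

We use two published facts.

- **(F1)** If $rr'=o(n)$, then an $r\times r'$ corner of an $n\times n$ Haar orthogonal matrix, multiplied by $\sqrt n$, is within $o(1)$ in total variation of a matrix of independent standard normals [14].
- **(F2)** If $V$ is $n\times r'$ with independent $\mathcal N(0,1/n)$ entries and $r'\le n$, then $\mathbb E\|V^\top V-I\|$ is at most an absolute constant times $\sqrt{r'/n}$ [15, Theorem 4.7.1].

By construction, the matrices $\Omega_0$ and $\Omega_1$ have the following property.

> **(P)** If their entries differ for a pair of signals, then the positions of those signals differ by at least $m+1$, and their radii sum to $2T-s$.

Since $m\ge2T-s$, the inner products between signals that are listed in $\mathcal D$ are identical under the two types. The listed inner products between probes,

$$
S=(V_l^\top V_{l'})_{|l-l'|\le2T},
$$

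have the same law under both types. Put $Z_l=\sqrt n\,U^\top V_l$. Up to scaling, the rest of $\mathcal D$ consists of specified rows of the matrices $\Omega_\iota^{1/2}Z_l$. We compare these conditionally on $S$.

**Step 1: a Markov property.** Let $W_l=[V_{l-2T},\dots,V_{l-1}]$, omitting nonpositive indices, and put $Z_l^-=\sqrt n\,U^\top W_l$. Regress $V_l$ on $W_l$ and take the polar decomposition of the residual:

$$
V_l=W_l\Theta_l+Q_lD_l,\qquad \Theta_l=(W_l^\top W_l)^{-1}W_l^\top V_l. \tag{9}
$$

Here $D_l$ is positive definite, and $Q_l$ is an orthonormal frame orthogonal to $W_l$. For $l=1$ the regression term is absent.

Given $V_1,\dots,V_{l-1}$, the frame $Q_l$ is uniform and independent of $(\Theta_l,D_l)$. The law of $(\Theta_l,D_l)$ depends only on $W_l^\top W_l$, which is determined by the earlier pairs $(\Theta_i,D_i)$. The full sequence of pairs and $S$ determine each other. Consequently, given $S$, the probes can be generated by (9), drawing the frames $Q_l$ uniformly in succession.

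The conditional law of $U^\top Q_l$ depends only on the Gram matrix of the projection of $U$ onto $W_l^\perp$. That matrix is

$$
I-\frac1nZ_l^-(W_l^\top W_l)^{-1}(Z_l^-)^\top.
$$

Thus, given $S$, the sequence $(Z_l)$ is Markov of order $2T$.

**Step 2: Gaussian approximation.** Given $S$, define

$$
\hat Z_l=\hat Z_l^-\Theta_l+\Psi_lD_l, \tag{10}
$$

where $\hat Z_l^-=[\hat Z_{l-2T},\dots,\hat Z_{l-1}]$ and the $\Psi_l$ are independent standard Gaussian matrices. This sequence is also Markov of order $2T$. The rows of $[\hat Z_1,\dots,\hat Z_R]$ are independent centered Gaussians with a common covariance $\Sigma$. Induction using (9) and (10) shows that its blocks satisfy

$$
\Sigma_{ll'}=V_l^\top V_{l'}\qquad\text{for }|l-l'|\le2T. \tag{11}
$$

Given $S$, the law of the probes is invariant under a common rotation of $\mathbb R^n$. Hence $[W_l,V_l]$ is a uniform orthonormal frame times the square root of its Gram matrix. Since $r$ is fixed and $p=o(n)$, (F1) and (11) imply

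$$
\operatorname{TV}\big([Z_l^-,Z_l],[\hat Z_l^-,\hat Z_l]\mid S\big)\le\tau,
$$

where $\tau\to0$ as $d\to\infty$, uniformly in $l$ and $S$.

The same bound holds for $Z_l^-$ and $\hat Z_l^-$. By the triangle inequality, the two transition kernels at step $l$ differ by at most $2\tau$ in total variation, averaged over $Z_l^-$. Coupling the sequences step by step gives

$$
\operatorname{TV}(Z,\hat Z\mid S)\le2R\tau. \tag{12}
$$

**Step 3: decay of correlations.** Put $\gamma=C_2\sqrt{p/n}$. By (F2) and Markov's inequality, we can choose $C_2$ so that, with probability at least $0.99$, every matrix $[W_l,V_l]$ has Gram matrix within $\gamma$ of the identity. This event is determined by $S$.

On this event, for large $d$, we have $\gamma\le1/2$ and $\|\Theta_l\|\le2\gamma$. For $l>l'$, equation (10) gives

$$
\|\Sigma_{l'l}\|\le2\gamma\sum_{i=\max(1,l-2T)}^{l-1}\|\Sigma_{l'i}\|.
$$

Starting from (11) and inducting on $l-l'$, we obtain

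$$
\|\Sigma_{ll'}\|\le C\gamma^{\lceil|l-l'|/(2T)\rceil}\quad(l\ne l'),\qquad \|\Sigma-I\|\le C\gamma. \tag{13}
$$

**Step 4: comparison of the types.** Replace $Z$ by $\hat Z$. The observed rows then form a centered Gaussian vector whose covariance $\mathcal C_\iota$ is a principal submatrix of $\Omega_\iota\otimes\Sigma$. By (13), its smallest eigenvalue is at least $1/C$ for large $d$.

Consider a block of $\mathcal C_1-\mathcal C_0$ involving probes at positions $l$ and $l'$. Each probe lies within $T$ plus the signal's radius of its corresponding signal. By (P), the block can be nonzero only if

$$
|l-l'|\ge m+1-(2T-s)-2T=2T(j-2)+1.
$$

Its operator norm is then at most $C\gamma^{j-1}$ by (13). There are a bounded number of blocks, each of size $Tp\times Tp$. Therefore $\Delta=\mathcal C_1-\mathcal C_0$ satisfies

$$
\|\Delta\|_F^2\le Cp\gamma^{2j-2}\le Cp^j/n^{j-1}\le C\eta^j.
$$

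The sum of the two Kullback–Leibler divergences between these Gaussian laws is

$$
\tfrac12\operatorname{tr}\big(\mathcal C_0^{-1}\Delta\,\mathcal C_1^{-1}\Delta\big)\le C\|\Delta\|_F^2.
$$

By Pinsker's inequality and (12), the total variation distance between the laws of $\mathcal D$ is at most

$$
0.01+4R\tau+C\eta^{j/2},
$$

with $C$ independent of $\eta$. Choose $\eta$ small and then $d$ large. ∎

## F Proof of Theorem 2

Fix a valid procedure. Under any distribution of instances, at least $K-1\ge K/2$ indices satisfy $\mathbb P(\bar k=k)\le1/2$.

First take $b_k=0$ and $h(k,0)=0$ for all systems, and consider such an index $k$. Lowering $h(k,0)$ to $-2\epsilon$ makes $k$ the only acceptable answer. The event that the procedure never evaluates $k$ and selects another system has the same probability before and after this change. That probability is at most $1/4$ by validity. In the original instance, $k$ is therefore evaluated with probability at least $1/4$. Summing over these indices gives $N_T\ge K/8$.

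This also proves the second bound for bounded $d$, after adjusting $C$. Now let $d$ be large, and take $p$ from Lemma 4. Under $\mathbb P_0$, let all systems be independent and of type 0. Under $\mathbb P_k$, change system $k$ to type 1. Validity gives $\mathbb P_k(\bar k\ne k)\le1/4$.

Suppose the expected total number of evaluations under $\mathbb P_0$ is at most $Kp/20$. Then some $k$ with $\mathbb P_0(\bar k=k)\le1/2$ receives at most $p/10$ evaluations in expectation. Stop the procedure before any batch that would bring its total for system $k$ above $p$. Let $\mathcal E$ be the event that it finishes without being stopped and selects a system other than $k$. Markov's inequality and validity give

$$
\mathbb P_0(\mathcal E)\ge\tfrac12-\tfrac1{10},\qquad \mathbb P_k(\mathcal E)\le\tfrac14.
$$

The other systems can be simulated using independent randomness. The stopped procedure is thus a $T$-stage procedure making at most $p$ evaluations of system $k$. Lemmas 3 and 4 imply $|\mathbb P_0(\mathcal E)-\mathbb P_k(\mathcal E)|\le1/10$, a contradiction. Hence $N_T\ge Kp/20$. ∎

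## G Proof of Theorem 3

Use the instance (5) with $\tilde b_1=\beta v$ for a fixed unit vector $v$, and with all other signals zero. Since $q+q^{-1}=2\chi/\delta$, solving the tridiagonal recurrence gives

$$
|(J^{-1})_{l1}|=\frac2\delta\cdot\frac{q^l-q^{2(R+1)-l}}{1-q^{2(R+1)}}.
$$

Also $2q/\delta=4/(\sqrt\mu+\sqrt\nu)^2>1/\nu$. We can therefore fix $R>T$ such that $|(J^{-1})_{T+1,1}|>q^T/\nu$.

Let $p=o(d)$ be a positive integer bounding the number of evaluations. Run the construction of Appendix D, which applies to arbitrary fixed signals. Then apply its Step 1 once more, with $\hat x$ as the query.

The only nonzero signal has been exposed only in layers $1,\dots,T$. Hence $O_{T+1}^\top\hat x_{T+1}$ lies in the span of the probes. These are $R(T+1)p$ independent Gaussian vectors, so the projection of $v$ onto their span has expected squared norm $R(T+1)p/n\to0$.

On the other hand,

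$$
O_{T+1}^\top x^*_{T+1}=\beta(J^{-1})_{T+1,1}\,v.
$$

It follows that $\|\hat x-x^*\|>\beta q^T/\nu$ with probability tending to one. Strong convexity gives the stated objective error. This probability is an average over instances, so for each $d$ some fixed instance has a failure probability at least as large. ∎
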